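# The Price of Combining Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a black-box method for model selection when the learner observes only pairwise preferences. Given $N$ dueling bandit algorithms, of which only one needs to be well specified, our combiner stages matches between their proposals and allocates rounds according to the results. Under Bradley–Terry and other strongly transitive preferences, it attains the regret trade-off known for observed rewards, with no logarithmic factors and with adversarial contexts. For general preferences with a Condorcet winner, every base regret bound is multiplied by a transitivity constant $\kappa$. We prove that this price is necessary up to a universal constant. In particular, a Condorcet winner alone does not allow any algorithm to combine two learners with sublinear regret. We also recover the trade-off for arbitrary cyclic preferences, using ordinary contextual bandit algorithms as bases, and for reinforcement learning from trajectory comparisons.

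## 1 Introduction

In the *contextual dueling bandit problem* [1, 2], a learner finds out which of two actions was preferred, but not how good either one is. On round $t=1,\dots,T$ it sees a context $c_t$, picks actions $a_t$ and $b_t$, and observes an outcome in $\{\pm1\}$ with mean $P_{c_t}(a_t,b_t)$. The usual assumption is that each context $c$ has a *Condorcet winner* $a^\star_c$, an action that loses to no other. With $\Delta_c(a)=P_c(a^\star_c,a)$, performance is measured by

$$\mathrm{Regret}=\sum_{t=1}^T\frac{\Delta_{c_t}(a_t)+\Delta_{c_t}(b_t)}{2}.$$

Algorithms exist for linear preference models [3, 4] and for general function classes [5, 6, 7]. Each is built for a given model, and the right model is rarely known in advance. We would therefore like to take $N$ *base algorithms* $\mathcal A_1,\dots,\mathcal A_N$ and perform well whenever any one of them would.

When rewards are observed, this problem has a mature theory that begins with Corral [8] and includes [9, 10, 11, 12, 13]. Suppose $\mathcal A_k$ has regret $C_k\sqrt n$ over $n$ rounds if its model is right. Cutkosky, Das and Purohit [10] show that one can fix *targets* $R_1,\dots,R_N$ and obtain regret $O(R_J)$ whenever $\mathcal A_J$ is right, provided that, up to logarithmic factors,

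$$\min_j R_j\ \gtrsim\ \sum_{k=1}^N\frac{C_k^2\,T}{R_k}.\tag{1}$$

All of these combiners judge a base algorithm by the rewards it collects. A dueling algorithm collects none. If it keeps comparing two equally bad actions, its feedback looks the same as if it had found the winner. To our knowledge, it has been open whether black-box model selection is possible with such feedback, and at what price.

We answer both questions. The answer depends on a constant $\kappa\ge1$ such that

$$\Delta_c(b)\le P_c(a,b)+\kappa\,\Delta_c(a)\qquad\text{for all }c,a,b.\tag{2}$$

This says that a nearly optimal action $a$ beats $b$ by nearly as much as the winner does. Our combiner meets the targets, up to a constant factor, whenever

$$\min_j R_j\ \gtrsim\ \kappa^2\sum_{k=1}^N\frac{C_k^2\,T}{R_k}.\tag{3}$$

Only a universal constant is hidden here, and the result extends to base bounds $C_kn^{\alpha_k}$. Bradley–Terry preferences have $\kappa=2$ regardless of the range of the utilities, so for them the absence of rewards costs only a constant factor. We also prove that (3) is necessary for every $\kappa$, apart from the one summand that belongs to the smallest target. Taking $\kappa$ large gives two classes of problems that each admit regret $\sqrt T$, while their union forces regret $\Omega(T)$.

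Two important settings fall outside (2). First, preferences may be cyclic and have no winner. For these we obtain (1) for the best-response regret of Saha and Krishnamurthy [5], using ordinary contextual bandit algorithms as bases. Second, in reinforcement learning the labels compare random trajectories, while regret is measured in expected reward. We show that combining is then impossible with one label per pair. For bounded rewards, a constant expected number of labels per pair restores (1).

Our method builds on several known ideas. Shifting each candidate's index according to its target is due to Lattimore [14], and was applied to base algorithms in [10]. We sample with the potential of the INF algorithm [15]. As in the hedged variant of Foster et al. [12] (see also [13]), we compensate bases whose sampling probability has dropped, and as in [8] we restart them. Producing a reward signal by letting a learner duel against itself or a copy is known as sparring [16, 2]. Wang, Liu and Jin [17] also reduce preference learning to reward learning, but their reduction for utility-based preferences uses a correctly specified reward class, which is what we lack.

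Section 2 gives the formal model, and Section 3 presents the combiner and its guarantee. Sections 4 and 5 treat cyclic preferences and random trajectories. Section 6 removes the need to know $\kappa$ or the base bounds. Section 7 contains the lower bound and applications. Complete proofs are in the appendices.

## 2 Problem Setup

Let $A$ be a set of actions. For each context $c$ there is an unknown function $P_c:A\times A\to[-1,1]$ with $P_c(a,b)=-P_c(b,a)$. An adversary chooses $c_t$ based on everything that happened before round $t$. The learner plays $(a_t,b_t)$ and observes $o_t\in\{\pm1\}$ with conditional mean $P_{c_t}(a_t,b_t)$. We extend $P_c$ bilinearly and $\Delta_c$ linearly to distributions over $A$. Thus $P_c(m,m)=0$ for every distribution $m$. We write $\mathbb E_t$ for expectation given the past and $c_t$.

A *dueling base* is a map from a horizon $n$, a history of (context, pair, outcome) triples, and a current context to a distribution over pairs. The combiner may sample from this distribution and decides which rounds enter the history. It uses no other access to the base.

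### 2.1 Assumptions

For $C>0$ and $\alpha\in[\frac12,1)$, we call a base **$(C,\alpha)$-valid** if, for every $n\le T$ and every adaptive choice of contexts, running it alone with horizon $n$ gives expected regret at most $Cn^\alpha$. If the contexts are i.i.d., this is needed only for their actual distribution. Validity depends on the unknown $P$. We assume it for one unknown index $J$, and the other bases may behave arbitrarily.

Unless stated otherwise, we assume that each context has an action $a^\star_c$ with $P_c(a^\star_c,b)\ge0$ for all $b$, and that (2) holds. Here are three examples.

- If $P_c(a,b)=u_c(a)-u_c(b)$ for a utility $u_c$, then (2) is an equality with $\kappa=1$.
- Suppose the actions are ordered so that $a\succeq b\succeq d$ implies $0\le P_c(a,b),P_c(b,d)\le P_c(a,d)\le P_c(a,b)+P_c(b,d)$. These are the strong transitivity and triangle conditions of [1]. Then $\kappa=2$ works. Indeed, if $a\succeq b$ then $\Delta_c(b)\le\Delta_c(a)+P_c(a,b)$, and otherwise both $\Delta_c(b)$ and $P_c(b,a)$ are at most $\Delta_c(a)$. This covers $P_c(a,b)=\psi(u_c(a)-u_c(b))$ for any odd nondecreasing $\psi$ that is concave on $[0,\infty)$, including the Bradley–Terry and Thurstone models. The same two conditions play a similar role in non-stationary dueling bandits [18].
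- If every action other than the winner has gap at least $\Delta_{\min}$, then $\kappa=2/\Delta_{\min}$ works, even if there are cycles.

## 3 A Tournament over Bandits

The combiner keeps a distribution $p$ over the bases and plays two kinds of rounds. In a *practice* round, one base plays its own pair and may learn from the outcome. In a *match*, two bases drawn from $p$ contribute one action each. The average base wins exactly as often as it loses. By (2), if the combiner's actions are poor, then a well-trained valid base must win more often than it loses. It therefore suffices to choose $p$ so that no base keeps winning.

There are two difficulties. First, a valid base may lose early matches, receive little practice, and never recover. We handle this with optimism. Each time a base's deficit passes a threshold, we double the threshold and grant a bonus that covers the cost of its slower learning.

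Second, the targets may differ greatly, and noise in the scores of bases with large targets must not be charged to a base with a small one. We start each score at $-R_i$ and use an update that changes the potential by at most the match outcome itself. The potential then has no second-order term. The cost of noise appears only in the score of the comparator $J$, where the bonuses absorb it.

Besides its target $R_i$, each base has a *budget* $V_i$, which limits the regret it can inflict on the others. Put $B_i=R_iV_i$. Given an active set $I$ and scores $G_i$, let $\lambda>\max_{i\in I}G_i$ be the unique solution of $\sum_{i\in I}B_i/(\lambda-G_i)^2=1$, and define

$$x_i=\lambda-G_i,\qquad p_i=\frac{B_i}{x_i^2},\qquad W_i=\frac{B_i}{x_i}.\tag{4}$$

These quantities are recomputed whenever $G$ or $I$ changes. Let $q_{t,i}$ be the law of a uniformly chosen member of the pair that $\mathcal A_i$ proposes for $c_t$.

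---

**Algorithm 1: Dueling Combiner**

**Input:** bases $\mathcal A_i$, targets $R_i$, budgets $V_i$, horizon $T$.

Set $I=\{i:R_i\le T\}$, $G_i=-R_i$ and $X_i=R_i$. Throughout, $f_i=B_i/X_i^2$. Base $\mathcal A_i$ runs with horizon $\lceil f_iT/2\rceil$ and is restarted whenever its history reaches that length.

For $t=1,\dots,T$:

1. While some $i\in I$ has $x_i>X_i$: set $X_i\leftarrow2X_i$ and then $G_i\leftarrow G_i+X_i/4$. If now $X_i>4T$, remove $i$ from $I$. Otherwise restart $\mathcal A_i$.
2. Observe $c_t$, draw $i=i_t\sim p$, and flip a fair coin.
   - **Practice (heads).** Play a pair proposed by $\mathcal A_i$. With probability $f_i/p_i$, add the round to its history. Set $y_t=0$.
   - **Match (tails).** Draw $j\sim p$. Play $a_t\sim q_{t,i}$ and $b_t\sim q_{t,j}$, drawn independently. Set $y_t=o_t$.
3. Set $G_i\leftarrow G_i+\dfrac{x_i\,y_t}{W_i+y_t}$.

---

**Theorem 1.** *Suppose the positive numbers $R_i,V_i$ satisfy*

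$$\sum_{k=1}^NV_k\le R_i\quad\text{and}\quad R_iV_i\ge256\,T\qquad\text{for all }i\text{ with }R_i\le T.\tag{5}$$

*Suppose that (2) holds and that $\mathcal A_J$ is $(C,\alpha)$-valid with*

$$R_J^{\alpha}\,V_J^{1-\alpha}\ge16\,\kappa\,C\,T^\alpha.\tag{6}$$

*Then Algorithm 1 guarantees $\mathbb E[\mathrm{Regret}]\le9R_J$.*

The algorithm sees $\kappa$, $C$ and $\alpha$ only through the choice of targets and budgets. Eliminating the budgets gives the general form of (3).

**Corollary 2.** *Let $C_k\ge1$ and $\alpha_k\in[\frac12,1)$ be given, and suppose*

$$\sum_{k=1}^N(16\kappa C_k)^{\frac1{1-\alpha_k}}\left(\frac T{R_k}\right)^{\frac{\alpha_k}{1-\alpha_k}}\le\min_jR_j.$$

*Let $V_k$ be the $k$th summand. Then $\mathbb E[\mathrm{Regret}]\le9R_J$ for every $J$ such that $\mathcal A_J$ is $(C_J,\alpha_J)$-valid.*

Indeed, (6) holds with equality, and $R_k\le T$ implies $R_kV_k/T\ge16^{1/(1-\alpha_k)}\ge256$. With all $\alpha_k=\frac12$ and equal targets, the regret is $O\big(\kappa\sqrt{T\sum_kC_k^2}\big)$.

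*Proof sketch of Theorem 1.* The potential $\lambda+\sum_iW_i$ dominates every score. It starts at no more than $\sum_kV_k$, matches do not increase it on average, and all bonuses together add at most $2\sum_kV_k$. Hence the final score of $J$ is at most $3\sum_kV_k$ in expectation.

By (2), the score of $J$ grows by half of the combiner's regret, minus terms for noise and for the base's own regret. While $X_J=X$, these two terms total at most $X/4$. This equals the bonus granted when the threshold was raised to $X$. Only the initial shift and the first threshold remain to be paid for, and they cost $O(R_J)$. Appendices A and B give the full proof.

## 4 Arbitrary Preferences

We now drop both (2) and the existence of a winner, and assume $|A|=K$. Let $\nu_t$ be the conditional law of a uniformly chosen member of $(a_t,b_t)$. The *best-response regret* [5] is

$$\mathrm{Regret}^{\mathrm{BR}}=\sum_{t=1}^T\max_{a\in A}P_{c_t}(a,\nu_t).$$

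Matches between dueling bases no longer suffice. In rock–paper–scissors, a base that always plays rock ties with the optimal uniform strategy. We need bases that try to exploit what the combiner plays.

A *response base* is an ordinary contextual bandit algorithm. Its context is a pair $(c,m)$, where $m$ is a distribution over $A$, and action $a$ earns a $\pm1$ reward with mean $P_c(a,m)$. It is $(C,\alpha)$-valid if its expected regret against the best action of each round is at most $Cn^\alpha$ for adaptively chosen contexts. For example, if $P_c(a,b)$ is linear in known features, this is a standard stochastic linear bandit.

The combiner's play is now the context of the bases, and also depends on their responses. We resolve this circularity with Blackwell's approachability argument [19], much as in calibrated forecasting [20], and avoid computing a fixed point.

Let $q_{t,i}(m)$ be the action distribution of base $i$ on context $(c_t,m)$, which we assume can be evaluated. Dueling bases may also take part, with $q_{t,i}(m)=q_{t,i}$. Put $q_t(m)=\sum_ip_iq_{t,i}(m)$. Starting from the $K\times K$ matrix $Z_0=0$, for $s=1,\dots,S:=2K^2T$ choose a distribution $m^s$ with $Z_{s-1}m^s\le0$ coordinatewise, and set

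$$Z_s=Z_{s-1}+q_t(m^s)(m^s)^\top-m^sq_t(m^s)^\top.\tag{7}$$

Since $Z_{s-1}$ is skew-symmetric, $m^s$ exists by the minimax theorem and is found by linear programming.

Now draw $s$ uniformly from $\{1,\dots,S\}$ and modify step 2 as follows.

- In a match, play $a_t\sim q_{t,i}(m^s)$ against an independent $b_t\sim m^s$. If $i$ is a response base, add $((c_t,m^s),a_t,o_t)$ to its history with probability $f_i/p_i$.
- In a practice round, a dueling base acts as before. A response base plays $(a,a)$ with $a\sim q_{t,i}(m^s)$ and is not updated.

**Theorem 3.** *Assume (5), and run the modified algorithm.*

1. *If $\mathcal A_J$ is a $(C,\alpha)$-valid response base and (6) holds with $\kappa=1$, then $\mathbb E[\mathrm{Regret}^{\mathrm{BR}}]\le9R_J$, with no assumption on the preferences.*
2. *If $\mathcal A_J$ is a dueling base satisfying the hypotheses of Theorem 1, then $\mathbb E[\mathrm{Regret}]\le9R_J$.*

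The proof is in Appendix C.

## 5 Preferences between Random Trajectories

In reinforcement learning from preferences, an action is a policy. Playing it produces a random trajectory $\xi$ with hidden reward $u(\xi)\in[0,D]$. A label for $(\xi,\xi')$ equals $+1$ with probability $1/(1+e^{u(\xi')-u(\xi)})$, and repeated labels are independent. Let $U_c(a)$ be the expected reward of policy $a$. In this section, regret and validity refer to the gaps $\Delta_c(a)=\sup_{a'}U_c(a')-U_c(a)$. The history of a base contains its trajectories and the labels it requests.

The link is nonlinear, so the probability of winning a match does not determine which policy has the higher value. No combiner can work around this.

**Proposition 4.** *Let $D=3$, and suppose the only feedback on rewards is one label per round, comparing that round's two trajectories. There are two bases such that every learner has expected regret at least $T/21$ in some environment in which one of the bases has zero regret.*

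Repeated labels allow us to invert the link by inverse binomial sampling [21]. For $T\ge3$, let $M=\lceil(1+e^D)\ln T\rceil$ and $H=1+\ln M$, so that $H=O(1+D+\ln\ln T)$. In a match, request labels until one differs from the first label $o_t$, or until $M$ labels have been seen. Let $L_t\le M$ be the length of the initial run of equal labels, and use

$$y_t=\frac{o_t}{H}\sum_{k=1}^{L_t}\frac1k.$$

**Theorem 5.** *Suppose $\sum_kV_k\le R_i$ and $R_iV_i\ge256H^2T$ for all $i$. Run Algorithm 1 with inputs $R_i/H$ and $V_i/H$ and with this $y_t$. If $\mathcal A_J$ is $(C,\alpha)$-valid and (6) holds with $\kappa=1$, then $\mathbb E[\mathrm{Regret}]\le9R_J$. Each match uses at most $e^D+2$ labels in expectation.*

In particular, we recover (1) as soon as all $C_k\ge H$. Both results are proved in Appendix D.

## 6 Unknown Bounds and Unknown Transitivity

Since Algorithm 1 depends only on targets and budgets, one grid of duplicates handles unknown $\kappa$, $C$ and $\alpha$ together. Duplication is used for the same purpose in [10].

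**Corollary 6.** *Let $v_1,\dots,v_N>0$ and $L=\lfloor\log_2T\rfloor+1$. There is a combiner, given only the bases, the $v_i$ and $T$, such that whenever (2) holds and $\mathcal A_J$ is $(C,\alpha)$-valid,*

$$\mathbb E[\mathrm{Regret}]\le18\max\left\{\sum_kv_k,\ \ \frac{256LT}{v_J},\ \ (16\kappa C)^{\frac1\alpha}\,T\left(\frac L{v_J}\right)^{\frac{1-\alpha}\alpha}\right\}.$$

*Proof.* Make $L$ copies of each $\mathcal A_i$, with budget $v_i/L$ and targets $1,2,\dots,2^{L-1}$. Keep the copies whose target is at least $\max\{\sum_kv_k,\,256LT/v_i\}$. These satisfy (5). Let $R^*\ge16$ be the maximum in the statement. If $R^*\ge T/2$, the claim is trivial. Otherwise some retained copy of $\mathcal A_J$ has its target in $[R^*,2R^*]$, and this copy satisfies (6). ∎

## 7 Optimality and Examples

### 7.1 A Matching Lower Bound

The following bound needs no contexts, and it applies even to learners that know the code of the bases.

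**Theorem 7.** *There is a universal constant $c_0\in(0,1)$ with the following property. Fix $\kappa\ge1$, $C_k>0$, $\alpha_k\in[\frac12,1)$ and $0<R_1\le\dots\le R_N\le T/48$. Define $V_k$ by*

$$R_k^{\alpha_k}V_k^{1-\alpha_k}=c_0\,\kappa\,C_kT^{\alpha_k}.$$

*If $\sum_{k\ge2}V_k>R_1$, then there are dueling bases $\mathcal A_1,\dots,\mathcal A_N$ on a finite action set for which every learner misses a target. That is, for some $J$ and some environment with a Condorcet winner that satisfies (2), $\mathcal A_J$ is $(C_J,\alpha_J)$-valid but $\mathbb E[\mathrm{Regret}]>R_J$.*

To compare this with Theorem 1, suppose all $C_k\ge1$, the targets are achievable, and $R_1\ge\kappa C_1T^{\alpha_1}$. Then $V_1\le R_1$, so $\sum_kV_k\le2R_1$. The targets $32R_k/c_0$ and budgets $16V_k/c_0$ therefore satisfy (5) and (6). Hence **Algorithm 1 matches every such achievable target vector up to a universal constant.**

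For $\kappa\le2$, the side condition on $R_1$ only says that the smallest target is not below the base's own bound, up to a factor of two. For large $\kappa$, we do not determine the frontier in the corner $R_1<\kappa C_1T^{\alpha_1}$.

Now take $N=2$, $C_k=1$, $\alpha_k=\frac12$, $R_k=T/48$ and $\kappa>\sqrt T/(48c_0)$. Theorem 7 then shows that two bases with regret $\sqrt n$ cannot be combined with regret below $T/48$ if only a Condorcet winner is assumed. The preferences in the proof even have no cycles.

### 7.2 Unknown Dimension

Suppose preferences follow a Bradley–Terry model with utility $\langle\theta,\phi(c,a)\rangle$, where $\theta$ and $\phi$ have norm at most one and $\theta$ is supported on the first $d_\star$ coordinates. The algorithm of [4], restricted to the first $d\ge d_\star$ coordinates, has regret $\tilde O(d\sqrt n)$. Let $\mathcal A_i$ use $d=2^i$, so that $C_i=\tilde O(2^i)$, and set

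$$V_i=\frac{\sqrt T}{i(i+1)},\qquad R_i=i(i+1)(32C_i)^2\sqrt T.$$

Theorem 1 gives regret $\tilde O(d_\star^2\sqrt T)$, independent of the ambient dimension and the number of actions.

Suppose instead that $P_c(a,b)=\langle\theta,\phi(c,a,b)\rangle$ for skew-symmetric features, which allows cycles. The OFUL algorithm [22] has regret $\tilde O(d\sqrt n)$ in $d$-dimensional linear bandits with adaptively chosen action sets. With features $\sum_bm_b\phi(c,a,b)$, it is a response base. Theorem 3, with the same targets and budgets, gives best-response regret $\tilde O(d_\star^2\sqrt T)$.

### 7.3 A Misspecified Bradley–Terry Model

Consider $K$ actions and no contexts. Let $\mathcal A_1$ be the $d$-dimensional Bradley–Terry algorithm above, with $C_1=\tilde O(d)$. Let $\mathcal A_2$ be OFUL with features $e_a\otimes m$. This is a valid response base for every $P$, with $C_2=\tilde O(K^2)$. Take $V_1=V_2=32C_1\sqrt T$, $R_1=64C_1\sqrt T$ and $R_2=\max\{R_1,\,8C_2^2\sqrt T/C_1\}$.

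By Theorem 3, we keep regret $O(C_1\sqrt T)$ when the Bradley–Terry model is correct. For all other preferences, the best-response regret is $O\big((C_1+C_2^2/C_1)\sqrt T\big)$.

## 8 Conclusion

Bandit algorithms can be combined without observing rewards. For dueling bases, the price is a factor $\kappa$ in their regret bounds, and this factor cannot be avoided. Bases that respond to a given opponent need no transitivity, and repeated labels handle random trajectories.

Our guarantees are in expectation and of worst-case type. Can a combiner for preference feedback also preserve logarithmic, gap-dependent regret? Can the computation in Section 4 be made efficient for structured action sets that are too large to enumerate?

## A Lemmas for Algorithm 1

We assume (5) throughout. We also assume $R_J\le T$, since otherwise the regret bound is trivial.

We first check that the algorithm is well defined. Step 1 terminates because each threshold can double only finitely often. The set $I$ never becomes empty: if $I=\{i\}$, then $x_i=\sqrt{R_iV_i}\le R_i\le X_i$. After step 1, every $i\in I$ has $x_i\le X_i\le4T$. Since $B_i\ge256T$, it follows that

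$$f_i\le p_i,\qquad W_i\ge\frac{256T}{X_i}\ge64,\qquad f_iT\ge16.\tag{8}$$

A *phase* is a maximal period during which $J\in I$ and $X_J$ is constant. A phase may contain no rounds. The first phase has threshold $R_J$. Each later phase with threshold $X$ begins with a bonus of $X/4$ to $G_J$.

The first lemma uses only that $i_t\sim p$ and $|y_t|\le1$. Write $g_t=\mathbb E_t[y_t\mid i_t=J]$ and $\bar g_t=\mathbb E_t[y_t]$.

**Lemma 8.** *Let $r_t\le1$ and $d_t$ be bounded random variables such that*

$$r_t\le2(g_t-\bar g_t)+d_t$$

*on every round played with $J\in I$. Suppose that, given the past at the start of any phase with threshold $X$, the expected sum of $d_t$ over that phase is at most $X/4$. Then $\mathbb E\sum_{t=1}^Tr_t\le8.5R_J$.*

*Proof.* Define

$$\Psi=\min_{\lambda>\max_{i\in I}G_i}\left[\lambda+\sum_{i\in I}\frac{B_i}{\lambda-G_i}\right].$$

The bracket is convex in $\lambda$, and its derivative vanishes at the $\lambda$ used in (4). Clearly $\Psi\ge G_i$ for all $i\in I$. Taking $\lambda=0$ shows that initially $\Psi\le\sum_kV_k$. We bound each change in $\Psi$ by evaluating the new bracket at the old minimizer.

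- Removing an index does not increase $\Psi$.
- A bonus for $i$ with old threshold $X$ replaces $x_i>X$ by $x_i-X/2$. It increases $\Psi$ by at most
$$\frac{B_i\,X/2}{x_i(x_i-X/2)}\le\frac{B_i}X.$$
Summing over $X=R_i,2R_i,\dots$ gives at most $2V_i$.
- Step 3 replaces $x_i$ by $x_iW_i/(W_i+y_t)=B_i/(W_i+y_t)>0$. The $i$th summand changes from $W_i$ to $W_i+y_t$, so $\Psi$ increases by at most $y_t$.

Let $\tau$ be the number of rounds played with $J\in I$. The event $\{\tau\ge t\}$ is determined before round $t$ is played. Consider the moment just before $J$ is removed, or the end of the game if it is never removed. At that moment,

$$G_J\le\Psi\le3\sum_kV_k+\sum_{t\le\tau}y_t.$$

At the same moment, $G_J=-R_J+\beta+\sum_{t\le\tau}z_t$, where $\beta$ is the total bonus given to $J$ and $z_t=\mathbf 1\{i_t=J\}\,x_Jy_t/(W_J+y_t)$. Using $p_Jx_J=W_J$ and (8),

$$\mathbb E_t[z_t]=\mathbb E_t\!\left[y_t-\frac{y_t^2}{W_J+y_t}\ \Big|\ i_t=J\right]\ge g_t-\frac2{W_J}\ge g_t-\frac{X_J}{128T}.$$

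Taking expectations and using $\sum_kV_k\le R_J$, we get

$$\mathbb E\sum_{t\le\tau}(g_t-\bar g_t)\le4R_J+\mathbb E\left[\sum_{\text{phases}}\frac X{128}-\beta\right].$$

Now apply the hypotheses on $r_t$ and $d_t$. Since $\frac1{128}+\frac18\le\frac14$,

$$\frac12\,\mathbb E\sum_{t=1}^Tr_t\le4R_J+\mathbb E\left[\sum_{\text{phases}}\frac X4+\frac{T-\tau}2-\beta\right].$$

Every phase after the first is cancelled by its opening bonus. If $\tau<T$, then $J$ received one more bonus on removal, and that bonus exceeds $T$. So the last bracket is at most $R_J/4$, and the claim follows. ∎

The second lemma controls the valid base. Let $e_t\ge0$ be the conditional expected regret of its proposal in round $t$, whether or not the proposal is played. For a dueling base, $e_t=\Delta_{c_t}(q_{t,J})$.

**Lemma 9.** *Suppose $\mathcal A_J$ is $(C,\alpha)$-valid and (6) holds. Given the past at the start of a phase with threshold $X$, the expected sum of $e_t$ over that phase is at most $X/(4\kappa)$.*

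*Proof.* All expectations are conditional on the start of the phase. Let $f=B_J/X^2$ and $n=\lceil fT/2\rceil$. By (8), $n\le fT\le T$. Each round of the phase enters the history of $\mathcal A_J$ with probability $p_J\cdot\frac12\cdot f/p_J=f/2$, whatever the context. Given that it does, the proposal and the outcome have their prescribed laws. Hence the expected regret on the recorded rounds equals $\frac f2\,\mathbb E\sum e_t$.

The recorded rounds are divided into runs of length at most $n$. Each run is an execution of $\mathcal A_J$ against a randomized adaptive source of contexts, namely the adversary together with the rest of the combiner. If the contexts are i.i.d., so are the recorded ones. An unfinished run can be completed with further contexts, which only adds nonnegative regret. So each run that starts has conditional expected regret at most $Cn^\alpha$.

If $F$ rounds are recorded, at most $1+F/n$ runs start, and $\mathbb EF\le fT/2\le n$. Therefore

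$$\mathbb E\sum e_t\le\frac2f\cdot2Cn^\alpha\le4CT^\alpha f^{\alpha-1}.$$

Finally, $f=(V_J/R_J)(R_J/X)^2$, $X\ge R_J$ and $2-2\alpha\le1$. Thus

$$f^{\alpha-1}\le\left(\frac{R_J}{V_J}\right)^{1-\alpha}\frac X{R_J}=\frac X{R_J^\alpha V_J^{1-\alpha}},$$

and (6) gives the claim. ∎

## B Proof of Theorem 1

Let $m_t=\sum_ip_iq_{t,i}$. In both kinds of rounds, a uniformly chosen member of the played pair has law $m_t$. The conditional expected regret of round $t$ is therefore $r_t=\Delta_{c_t}(m_t)\le1$. A match occurs with probability $\frac12$, so

$$g_t=\tfrac12P_{c_t}(q_{t,J},m_t),\qquad\bar g_t=\tfrac12P_{c_t}(m_t,m_t)=0.$$

Averaging (2) over $a\sim q_{t,J}$ and $b\sim m_t$ gives $r_t\le2g_t+\kappa e_t$. By Lemma 9, the choice $d_t=\kappa e_t$ satisfies the hypothesis of Lemma 8. Hence $\mathbb E[\mathrm{Regret}]\le8.5R_J$. ∎

## C Proof of Theorem 3

Fix a round, and write $P=P_{c_t}$ and $q^s=q_t(m^s)$. The increment in (7) has squared Frobenius norm at most $2$. Its inner product with $Z_{s-1}$ is $2(q^s)^\top Z_{s-1}m^s\le0$. Hence $\|Z_S\|_F^2\le2S$.

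The joint law of the pair played in a match is $F=\frac1S\sum_sq^s(m^s)^\top$. In the entrywise $\ell_1$ norm,

$$\|F-F^\top\|_1=\frac{\|Z_S\|_1}S\le K\sqrt{2/S}=T^{-1/2}=:\epsilon.$$

This has two consequences. First, $\bar g_t=\frac12\langle P,F\rangle=\frac14\langle P,F-F^\top\rangle\le\epsilon/4$. Second, the marginals $\bar q=\frac1S\sum_sq^s$ and $\bar m=\frac1S\sum_sm^s$ of $F$ satisfy $\|\bar q-\bar m\|_1\le\epsilon$. Since $\nu_t=\frac34\bar q+\frac14\bar m$, we have $\|\nu_t-\bar m\|_1\le\epsilon$. Note also that

$$2g_t=\frac1S\sum_sP\big(q_{t,J}(m^s),m^s\big).$$

For part 1, the expected regret of the response base is

$$e_t=\frac1S\sum_s\Big[\max_aP(a,m^s)-P\big(q_{t,J}(m^s),m^s\big)\Big].$$

A round is recorded with probability $f_J/2$, independently of $c_t$ and $s$. Given the context and $a_t$, the recorded reward has mean $P(a_t,m^s)$. So the proof of Lemma 9 applies with $\kappa=1$. By convexity of the maximum,

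$$\max_aP(a,\nu_t)\le\frac1S\sum_s\max_aP(a,m^s)+\epsilon\le2(g_t-\bar g_t)+e_t+2\epsilon.$$

For part 2, we have $2g_t=P(q_{t,J},\bar m)$, so (2) gives

$$\Delta_{c_t}(\nu_t)\le\Delta_{c_t}(\bar m)+\epsilon\le2(g_t-\bar g_t)+\kappa e_t+2\epsilon.$$

In either case, apply Lemma 8 with $r_t$ equal to the left-hand side minus $2\epsilon$. The expected regret is at most $8.5R_J+2\sqrt T$. This is at most $9R_J$, because $R_J^2\ge R_JV_J\ge256T$. ∎

## D Proofs for Section 5

*Proof of Proposition 4.* There are two policies. Each produces a uniformly random trajectory from its own set of $Q$ trajectories. One base always plays the first policy against itself, and the other does the same with the second.

Call one policy *steady* and give all its trajectories reward $1$. Give each trajectory of the other, *risky*, policy reward $3$ with probability $\theta$ and reward $0$ otherwise, independently. Choose $\theta$ so that

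$$\theta\tanh(1)=(1-\theta)\tanh(1/2).$$

Then $\theta>0.377$, so $3\theta>1.13$.

A label has mean $\tanh\big((u(\xi)-u(\xi'))/2\big)$. Averaged over the rewards, a label on two fresh trajectories is thus a fair coin. For different policies this follows from the choice of $\theta$, and for equal policies from symmetry. A trajectory repeats with probability at most $2T^2/Q$. So, whichever policy is steady, the interaction is within total variation $2T^2/Q$ of the one in which all labels are fair coins.

In that interaction, some policy fills at least $T$ of the $2T$ action slots in expectation. Make it the steady one. As $Q\to\infty$, the risky policy has value at least $1.1$ with probability tending to one. On that event its base has zero regret, and each steady slot costs at least $0.05$. For large $Q$, some reward function in this event therefore gives expected regret at least $T/21$. ∎

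*Proof of Theorem 5.* If $R_J>HT$, the claim is trivial because $D\le H$. Otherwise, condition on the two trajectories of a match, and let $\pi$ be the probability of the label $+1$. For $k\le M$,

$$\mathbb E\big[o_t\mathbf 1\{L_t\ge k\}\big]=\pi^k-(1-\pi)^k.$$

Hence the mean of $Hy_t$ is the $M$th partial sum of the series

$$\sum_{k\ge1}\frac{\pi^k-(1-\pi)^k}k=\ln\frac\pi{1-\pi}=u(\xi)-u(\xi').$$

Both $\pi$ and $1-\pi$ are at most $\rho=1-1/(1+e^D)$. The omitted tail is thus at most $\rho^M/(M(1-\rho))\le1/T$ in absolute value.

Let $m_t=\sum_ip_iq_{t,i}$. The partial sum is antisymmetric in the two trajectories, so $\bar g_t=0$. Also,

$$2Hg_t\ge U_{c_t}(q_{t,J})-U_{c_t}(m_t)-\frac1T=\Delta_{c_t}(m_t)-e_t-\frac1T.$$

Thus $r_t=(\Delta_{c_t}(m_t)-1/T)/H\le1$ satisfies $r_t\le2g_t+e_t/H$. After dividing the gaps, $C$, the targets and the budgets by $H$, conditions (5) and (6) hold with $\kappa=1$. Lemmas 8 and 9 give $\mathbb E\sum_tr_t\le8.5R_J/H$. Hence $\mathbb E[\mathrm{Regret}]\le8.5R_J+1\le9R_J$.

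A match uses at most $L_t+1$ labels, and $\mathbb EL_t\le\frac\pi{1-\pi}+\frac{1-\pi}\pi\le e^D+1$. ∎

## E Proof of Theorem 7

We use the change-of-measure argument of [14]. The factor $\kappa$ comes from reference actions, which let a valid base search for the winner $\kappa$ times more cheaply than the same search costs when that base is invalid.

**Environments.** For $k\ge2$, let $\varepsilon_k=8R_k/T\le1/6$. The actions consist of a special action $0$ and one *group* for each $k\ge2$. Group $k$ contains a reference action $w_k$ and a set $E_k$ of $K_k$ further actions, where $K_k$ is chosen below. Put

$$u(0)=0,\qquad u(w_k)=-\varepsilon_k,\qquad u(a)=-2\varepsilon_k\quad(a\in E_k).$$

The null environment is $P^0(a,b)=u(a)-u(b)$. Its winner is $0$, and it satisfies (2).

For $s\in E_k$, the environment $P^s$ differs from $P^0$ only in the row and column of $s$. For $b\ne s$,

$$P^s(s,b)=-P^s(b,s)=\begin{cases}(\varepsilon_k-u(b))/\kappa&\text{if }b\text{ is in group }k,\\ \varepsilon_k-u(b)&\text{otherwise.}\end{cases}$$

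Its winner is $s$. All entries lie in $[-\frac12,\frac12]$ and differ from those of $P^0$ by at most $3\varepsilon_k$. Condition (2) is immediate if $a=s$ or $b=s$. Otherwise,

$$\Delta(b)-P^s(a,b)=\Delta(b)+u(b)-u(a)\le\varepsilon_k-u(a)\le\kappa\Delta(a).$$

**Bases.** Base $\mathcal A_1$ always plays $(0,0)$, so it is valid under $P^0$.

For the other bases we use median elimination [23]. For a universal constant $c_1$ and any $\delta\le\frac12$, this procedure takes at most $c_1K\varepsilon^{-2}\ln(1/\delta)$ samples from $K$ arms with $\pm1$ rewards. With probability at least $1-\delta$, it returns an arm whose mean is within $\varepsilon$ of the best.

Fix $k\ge2$ and let $n_k=K_k/\varepsilon_k^2$. Given horizon $n$, base $\mathcal A_k$ acts as follows.

- If $K_k=1$ or $n\le2n_k$, it always plays $(a,a)$ for a fixed $a\in E_k$.
- Otherwise, it runs median elimination on the duels $(a,w_k)$, $a\in E_k$, with accuracy $\varepsilon_k$ and $\delta=n_k/n$. It spends any remaining rounds playing the returned action against itself.

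Consider $P^s$ with $s\in E_k$. The duel $(s,w_k)$ has positive mean, and the other duels $(a,w_k)$ have mean $-\varepsilon_k$. A successful search therefore returns $s$. Every action in group $k$ has gap at most $3\varepsilon_k/\kappa$. So the expected regret of $\mathcal A_k$ is at most $3\varepsilon_kn/\kappa$ for $n\le2n_k$, and at most $(3\varepsilon_k/\kappa)\big(c_1n_k\ln(n/n_k)+n_k\big)$ for larger $n$. Since $\ln z\le z^{\alpha_k}$ for $z\ge1$, both bounds are at most

$$\frac{c_2\varepsilon_k}\kappa\,n_k^{1-\alpha_k}\,n^{\alpha_k},\qquad c_2=3(c_1+2).\tag{9}$$

Now set

$$\mu_k=\left(\frac{\kappa C_k}{c_2\varepsilon_k}\right)^{\frac1{1-\alpha_k}},\qquad K_k=\max\{1,\lfloor\varepsilon_k^2\mu_k\rfloor\}\ge\frac{\varepsilon_k^2\mu_k}2.$$

If $K_k=1$, then $\mathcal A_k$ has zero regret under $P^s$. Otherwise $n_k\le\mu_k$, and (9) is at most $C_kn^{\alpha_k}$. In both cases, $\mathcal A_k$ is $(C_k,\alpha_k)$-valid under $P^s$ for every $s\in E_k$.

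**Change of measure.** Suppose a learner has expected regret at most $R_1$ under $P^0$, and at most $R_k$ under each $P^s$ with $s\in E_k$. Let $\mathcal E_k$ be the event that at least $T$ of its $2T$ action slots are filled from group $k$.

Under $P^0$, each slot inside group $k$ costs at least $\varepsilon_k/2$. Under $P^s$, each slot outside group $k$ costs at least $\varepsilon_k/2$. Since $\varepsilon_kT/2=4R_k\ge4R_1$, Markov's inequality gives

$$\mathbb P^0(\mathcal E_k)\le\tfrac14,\qquad\mathbb P^s(\mathcal E_k)\ge\tfrac34.$$

By Pinsker's inequality, $\mathrm{KL}(\mathbb P^0\,\|\,\mathbb P^s)\ge\frac12$.

The divergence between $\pm1$ variables with means $x$ and $x'$ is at most $(x-x')^2/(1-x'^2)$. Here this is at most $12\varepsilon_k^2$ for a duel involving $s$, and zero for any other duel. Let $N_s$ count the rounds in which $s$ is played. The chain rule for divergence gives $\mathbb E^0N_s\ge1/(24\varepsilon_k^2)$.

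Under $P^0$, each slot filled by $s\in E_k$ costs $\varepsilon_k$. Therefore

$$R_1\ge\sum_{k\ge2}\sum_{s\in E_k}\varepsilon_k\,\mathbb E^0N_s\ge\sum_{k\ge2}\frac{K_k}{24\varepsilon_k}\ge\sum_{k\ge2}\frac{\varepsilon_k\mu_k}{48}.$$

Finally, since $R_k=\varepsilon_kT/8$,

$$R_k^{\alpha_k}\left(\frac{\varepsilon_k\mu_k}{48}\right)^{1-\alpha_k}\ge\frac{\varepsilon_k\,\mu_k^{1-\alpha_k}\,T^{\alpha_k}}{48}=\frac{\kappa C_kT^{\alpha_k}}{48c_2}.$$

With $c_0=1/(48c_2)$, this says $\varepsilon_k\mu_k/48\ge V_k$. Hence $\sum_{k\ge2}V_k\le R_1$, contrary to the hypothesis. ∎
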